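\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\title{A short proof of the $\ell_1$-bound for sign-constrained least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\mb}{\mathbf}
\newcommand{\Sig}{\hat{\mb \Sigma}}
\newcommand{\ns}[1]{\|#1\|_{\Sig}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
A sign constraint can take the place of a penalty in sparse regression. Meinshausen (2012) quantified this by an $\ell_1$-error bound for non-negative least squares, assuming a positive eigenvalue $\nu$ and a compatibility constant $\phi$. We give a proof in a few lines, with no oracle estimator and no case distinction. Lengthening one coordinate of the error vector moves it into the compatibility cone, and the triangle inequality does the rest. The 2012 statement needs one correction: its factor $1/\sqrt{\phi}$ comes from an algebraic slip and has to be $1/\phi$. An example shows that the printed bound is false and that no smaller power of $1/\phi$ works. We prove the corrected theorem in full, with a smaller constant and with no lower bound on the non-zero coefficients. The cone parameter can moreover be lowered from $4/\nu$ to $1/\sqrt{\nu}$, and no further.
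\end{abstract}

\section{Introduction}

When a regression has more variables than observations, least squares must be restricted in some way. The usual remedy is a penalty such as that of the \emph{Lasso} \citep{tibshirani96}. For some designs it is enough to know the signs of the coefficients. Given a response $\mb Y\in\mathbb R^n$ and an $n\times p$ design $\mb X$, a \emph{non-negative least squares} (NNLS) estimator is any
\begin{equation}\label{eq:nnls}
\hat\beta\;\in\;\mathop{\rm argmin}_{\beta\ge 0}\;\|\mb Y-\mb X\beta\|_2^2 ,
\end{equation}
where inequalities between vectors are coordinatewise. Other sign patterns reduce to this one by changing the signs of columns.

Theorem~1 of \citet{meinshausen12} concerns an $s$-sparse target $\beta^*\ge0$ and Gaussian noise of variance $\sigma^2$. It assumes the \emph{Positive Eigenvalue Condition} with constant $\nu$, the \emph{Compatibility Condition} with constant $\phi$ for $L=4/\nu$, and that the non-zero coefficients exceed $K_{p,\eta}\sigma/\sqrt{n\phi}$. It asserts that, for $0<\eta<1/3$ and with probability at least $1-\eta$,
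\begin{equation}\label{eq:printed}
\|\hat\beta-\beta^*\|_1\;\le\;K_{p,\eta}\Big(\frac5\nu+\frac4{\sqrt\phi}\Big)\frac{s\sigma}{\sqrt n},
\qquad\mbox{where}\quad K_{p,\eta}^2:=2\log\Big(\frac{\sqrt2\,p}{\sqrt\pi\,\eta}\Big).
\end{equation}
This cannot be proved as printed, because it fails for some designs with small $\phi$ (Example~I below). In the step from (12) to (13) of that preprint, a division by $\phi$ is recorded as a division by $\sqrt\phi$. With that step repaired, its argument leads to
\begin{equation}\label{eq:repaired}
\|\hat\beta-\beta^*\|_1\;\le\;K_{p,\eta}\Big(\frac5\nu+\frac2{\sqrt\phi}+\frac2\phi\Big)\frac{s\sigma}{\sqrt n}.
\end{equation}
We prove (\ref{eq:repaired}) with the whole bracket replaced by $25/(16\phi)$. All our comments refer to the 2012 preprint. We have not checked the theorems of the revised journal version \citep{meinshausen13}, which may already have the right power of $\phi$ and a smaller cone, and we claim no priority for either.

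The contribution here is the proof. \citet{meinshausen12} compares $\hat\beta$ with an oracle estimator, identifies the oracle with restricted least squares, bounds its error and its residual correlations, and then treats two cases. The independent work of \citet{slawski11,slawski13} calls the \emph{Positive Eigenvalue Condition} the self-regularizing property. Lemma~1 and Theorem~2 of \citet{slawski13} need neither an oracle nor a lower bound on the coefficients. They show that the error is either small or in a cone, and use a restricted eigenvalue in the second case. Closest to our argument is Theorem~3.1 of \citet{koike17}, which covers general convex losses under compatibility with $L=3/\nu$. Specialized to least squares, it is the shortest earlier proof that we know. It makes one estimate inside the cone, makes a second outside the cone by expanding the quadratic form, and then compares the two. In compressed sensing, \citet{kueng16} bound the distance between a sparse non-negative vector and any other non-negative vector by the distance between their images. They rescale the columns and appeal to a stability theorem for the robust null space property.

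We also bound the coefficient error by the prediction error, and we keep the union bound and the basic inequality that are standard for the Lasso \citep{bickel09}. As in the papers above, the sign constraint enters through the non-negativity of the error off the support. The step that we have not seen elsewhere is to apply compatibility to a perturbation of the error, chosen so that it always lies in the cone. No second case then arises.

Section~\ref{sec:notation} recalls the two conditions and Section~\ref{sec:main} states the bounds. Section~\ref{sec:examples} gives two examples that limit further improvement. The proofs of the theorems, which do not use the examples, are in Section~\ref{sec:proofs}.

\section{Notation and Assumptions}\label{sec:notation}

Let $\mb Y=\mb X\beta^*+\varepsilon$, with fixed $\mb X$, $\beta^*\ge0$ and $\varepsilon\sim\mathcal N(0,\sigma^2\mb I_n)$. Write $S=\{k:\beta^*_k\ne0\}$, $N=S^c$ and $s=|S|\ge1$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, and likewise for $v_N$. Unit coordinate vectors are denoted by $e_k$. The columns satisfy $\|\mb X_k\|_2^2=n$, so that $\Sig=n^{-1}\mb X^T\mb X$ has unit diagonal. We use the seminorm $\ns v:=\|\mb Xv\|_2/\sqrt n$. Since $\ns{e_k}=1$, the triangle inequality gives
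\begin{equation}\label{eq:l1}
\ns v\le\|v\|_1\qquad\mbox{for all }v\in\mathbb R^p .
\end{equation}

\subsection{Compatibility Condition}

The first condition comes from the theory of the Lasso \citep{vandegeer09}. It concerns the cone $\mathcal R(L,S)=\{v:\|v_N\|_1\le L\|v_S\|_1\}$.

\begin{assumption}[Compatibility Condition]
For a constant $\phi>0$, every $v\in\mathcal R(L,S)$ satisfies $(\phi/s)\,\|v\|_1^2\le\ns v^2$.
\end{assumption}

This is the normalization of \citet{meinshausen12}. Other authors, including \citet{koike17}, put $\|v_S\|_1$ in place of $\|v\|_1$, so their constants are not directly comparable with ours.

\subsection{Positive Eigenvalue Condition}

The second condition limits cancellation in non-negative combinations of the columns.

\begin{assumption}[Positive Eigenvalue Condition]
For a constant $\nu>0$, every $v\ge0$ satisfies $\nu\,\|v\|_1^2\le\ns v^2$.
\end{assumption}

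It holds, for instance, if all entries of $\Sig$ are at least $\nu$. By (\ref{eq:l1}), necessarily $\nu\le1$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{theorem:main}
Let the Positive Eigenvalue Condition hold with constant $\nu$, and the Compatibility Condition with constant $\phi$ for some $L\ge1/\sqrt\nu$. Put $\theta=1/(L\sqrt\nu)\le1$ and let $0<\eta<1/3$. With probability at least $1-\eta$, every solution of (\ref{eq:nnls}) satisfies
\begin{equation}\label{eq:main}
\|\hat\beta-\beta^*\|_1\;\le\;K_{p,\eta}\,\frac{(1+\theta)^2}{\phi}\,\frac{s\sigma}{\sqrt n}.
\end{equation}
For $L=4/\nu$ one has $\theta=\sqrt\nu/4$, and hence $(1+\theta)^2\le25/16$.
\end{theorem}

\begin{remark}
Take $L=4/\nu$. Then (\ref{eq:main}) is stronger than (\ref{eq:repaired}) for all values of the parameters. It also gives the printed bound (\ref{eq:printed}) whenever $\phi\ge\min\{5\nu/16,\,1/12\}$. Indeed, $\phi\ge5\nu/16$ means that $25/(16\phi)\le5/\nu$. If $\phi\ge1/12$, then $x=1/\sqrt\phi$ lies in $[0,\sqrt{12}]$, where $25x^2/16\le5+4x$ by convexity and a check of the endpoints.
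\end{remark}

The size of the coefficients matters only if one wants to recover the support.

\begin{corollary}
In the setting of Theorem~\ref{theorem:main}, suppose that $\min_{k\in S}\beta^*_k$ exceeds the right side of (\ref{eq:main}). With probability at least $1-\eta$, the $s$ largest entries of $\hat\beta$ are then those indexed by $S$.
\end{corollary}

The reason is that $\hat\beta_j-\hat\beta_k\ge\beta_j^*-\|\hat\beta-\beta^*\|_1>0$ for $j\in S$ and $k\in N$.

The same argument controls the prediction error. Let $\hat\beta^{oracle}$ solve (\ref{eq:nnls}) under the additional constraint $\beta_N=0$.

\begin{theorem}\label{theorem:pred}
In the setting of Theorem~\ref{theorem:main}, with probability at least $1-\eta$, both $b=\beta^*$ and $b=\hat\beta^{oracle}$ satisfy
\[
\|\mb X(\hat\beta-b)\|_2^2\;\le\;K_{p,\eta}^2\,\sigma^2\,\frac{(1+\theta)^2}{\phi}\,s .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

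\paragraph{Example I: the factor $1/\phi$ is needed.}
Fix $\eta\in(0,1/3)$, let $\sigma=1$ and $p=n\to\infty$, and take
\[
\mb X_1=\sqrt n\,e_1,\qquad \mb X_k=\sqrt{n/2}\,(e_1+e_k)\quad(2\le k\le n),\qquad \beta^*=\sqrt n\,e_1 .
\]
Thus $s=1$. All entries of $\Sig$ are at least $1/2$, so we may take $\nu=1/2$. The equation $y=\mb Xv/\sqrt n$ has the unique solution
\begin{equation}\label{eq:inverse}
v_1=y_1-\sum_{k\ge2}y_k,\qquad v_k=\sqrt2\,y_k\quad(k\ge2).
\end{equation}
Hence $\|v\|_1\le(1+\sqrt2)\|y\|_1\le\sqrt{6n}\,\|y\|_2=\sqrt{6n}\,\ns v$, and compatibility holds for every $L$ with $\phi=1/(6n)$. Also $\beta_1^*>\sqrt6\,K_{p,\eta}=K_{p,\eta}\sigma/\sqrt{n\phi}$ for large $n$. All the hypotheses made for (\ref{eq:printed}) are therefore met.

Here $\mb Y=ne_1+\varepsilon$, and every feasible fit $\mb X\beta$ is non-negative in coordinates $2,\ldots,n$. The closest vector to $\mb Y$ with this property is $(n+\varepsilon_1,\varepsilon_2^+,\ldots,\varepsilon_n^+)$, where $x^+=\max\{x,0\}$. By (\ref{eq:inverse}) it equals $\mb Xb$, with
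\[
b_1=\frac{n+\varepsilon_1-T}{\sqrt n},\qquad b_k=\sqrt{2/n}\;\varepsilon_k^+\quad(k\ge2),\qquad T=\sum_{k\ge2}\varepsilon_k^+ .
\]
By the law of large numbers, $T/n\to1/\sqrt{2\pi}$ in probability, and this limit lies strictly between $1/\sqrt8$ and $1$. So, with probability tending to one, $b\ge0$, hence $\hat\beta=b$, and
\[
\|\hat\beta-\beta^*\|_1\;\ge\;\sqrt{2/n}\;T\;\ge\;\frac{\sqrt n}2\;=\;\frac1{12\,\phi}\,\frac{s\sigma}{\sqrt n}.
\]
The right side of (\ref{eq:printed}) is only $O(\sqrt{\log n})$. Thus (\ref{eq:printed}) fails with probability tending to one. It still fails if $4/\sqrt\phi$ is replaced by $C\phi^{-a}$, for any fixed $C$ and $a<1$.

The prediction bound in Theorem~2 of \citet{meinshausen12} needs the same correction. It is $O(\sqrt n\log n)$ here, whereas on the event above $\|\mb X(\hat\beta-\hat\beta^{oracle})\|_2^2=\sum_{k\ge2}(\varepsilon_k^+)^2$, which is asymptotic to $n/2$ in probability.

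\paragraph{Example II: the condition $L\ge1/\sqrt\nu$ is needed.}
Fix $n$ and let $p=n+1$. Take $\mb X_k=\sqrt n\,e_k$ for $k\le n$, $\mb X_p=\mb 1=(1,\ldots,1)^T$ and $\beta^*=te_p$ with $t>0$. For $v\ge0$ we have $\|\mb Xv\|_2\ge\mb 1^T\mb Xv/\sqrt n\ge\|v\|_1$, so we may take $\nu=1/n$. The kernel of $\mb X$ is spanned by $(1,\ldots,1,-\sqrt n)^T$. If $L<\sqrt n=1/\sqrt\nu$, it meets $\mathcal R(L,S)$ only at zero. By compactness, compatibility then holds with some $\phi>0$ that does not depend on $t$. But $\mb Y\ge0$ with probability tending to one as $t\to\infty$. In that event $(Y_1,\ldots,Y_n,0)^T/\sqrt n$ solves (\ref{eq:nnls}) and has $\ell_1$-error at least $t$. No bound independent of $\beta^*$ can therefore hold for all solutions.

\section{Discussion}

The \emph{Positive Eigenvalue Condition} has a single role in the proof. It puts every vector $h$ with $h_N\ge0$ within $\ell_1$-distance $\theta\ns h$ of the cone $\mathcal R(L,S)$. The compatibility inequality consequently extends to all such vectors, at the price of a factor $(1+\theta)^2\le4$. This part of the argument is deterministic. Normality is used only to bound $\|\mb X^T\varepsilon\|_\infty$, so any other noise distribution with such a bound can be handled in the same way.

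\section{Appendix: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{theorem:main}}

Write $K=K_{p,\eta}$, $\lambda=K\sigma/\sqrt n$ and $h=\hat\beta-\beta^*$. Each $\mb X_k^T\varepsilon$ is $\mathcal N(0,n\sigma^2)$, and $K\ge1$ because $\eta<1/3$. The Gaussian tail bound gives
\[
P\big(\|\mb X^T\varepsilon\|_\infty>n\lambda\big)\;\le\;p\,\sqrt{2/\pi}\;e^{-K^2/2}/K\;=\;\eta/K\;\le\;\eta ,
\]
and we work on the complementary event. Moving from $\hat\beta$ towards the feasible point $\beta^*$ cannot lower the loss, so $(\varepsilon-\mb Xh)^T\mb Xh\ge0$. Hence
\begin{equation}\label{eq:basic}
\ns h^2\;\le\;\varepsilon^T\mb Xh/n\;\le\;\lambda\|h\|_1 .
\end{equation}

Obtain $g$ from $h$ by moving one coordinate in $S$ away from zero by the amount $\theta\ns h$ (in either direction if that coordinate is zero). Since $g_N=h_N=\hat\beta_N\ge0$, the \emph{Positive Eigenvalue Condition} and (\ref{eq:l1}) give
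\[
\|g_N\|_1\;\le\;\frac{\ns{h-h_S}}{\sqrt\nu}\;\le\;\frac{\|h_S\|_1+\ns h}{\sqrt\nu}\;\le\;L\big(\|h_S\|_1+\theta\ns h\big)\;=\;L\|g_S\|_1 .
\]
So the \emph{Compatibility Condition} applies to $g$. As $\ns{g-h}=\theta\ns h$, it yields, together with (\ref{eq:basic}),
\begin{equation}\label{eq:chain}
\frac\phi s\|h\|_1^2\;\le\;\frac\phi s\|g\|_1^2\;\le\;\ns g^2\;\le\;(1+\theta)^2\ns h^2\;\le\;(1+\theta)^2\lambda\|h\|_1 .
\end{equation}
Thus $\|h\|_1\le(1+\theta)^2\lambda s/\phi$, which is (\ref{eq:main}). \qed

\subsection{Proof of Theorem~\ref{theorem:pred}}

Keep the notation and the event of the previous proof. By (\ref{eq:chain}), $\|h\|_1\le c\ns h$ with $c=(1+\theta)\sqrt{s/\phi}$. Both choices of $b$ are feasible in (\ref{eq:nnls}) and satisfy $\|\mb Y-\mb Xb\|_2\le\|\varepsilon\|_2$. Optimality of $\hat\beta$ gives $(\mb Y-\mb X\hat\beta)^T\mb X(\hat\beta-b)\ge0$, and therefore
\begin{align*}
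\|\mb X(\hat\beta-b)\|_2^2\;&\le\;\|\mb Y-\mb Xb\|_2^2-\|\mb Y-\mb X\hat\beta\|_2^2\;\le\;\|\varepsilon\|_2^2-\|\varepsilon-\mb Xh\|_2^2\\
&\le\;n\big(2\lambda c\ns h-\ns h^2\big)\;\le\;n\lambda^2c^2\;=\;K^2\sigma^2(1+\theta)^2s/\phi .
\end{align*}
This is the stated bound. \qed

\end{document}
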